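\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\kdtree}{$k$d-tree}
\newcommand{\kdtrees}{$k$d-trees}
\newcommand{\trim}{\textsc{Trim}}
\newcommand{\buildS}{\textsc{Build}$_\text{S}$}
\newcommand{\eraseS}{\textsc{Erase}$_\text{S}$}
\newcommand{\insertL}{\textsc{Insert}$_\text{L}$}
\newcommand{\eraseL}{\textsc{Erase}$_\text{L}$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Parallel Batch-Dynamic $k$d-trees\\ by Sorting and Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BDL-tree of Yesantharao, Wang, Dhulipala, and Shun keeps a changing point set in logarithmically many static \kdtrees{}. Their main theorem states that a batch of $B$ updates to $n$ points costs $O(B\log^2(n+B))$ amortized work and $O(\log(n+B)\log\log(n+B))$ depth. In this paper, we give an elementary, self-contained proof for any fixed dimension, starting from an empty structure. It needs only sorting and prefix sums as primitives. The original depth argument has two gaps, so we replace the routines for building a static tree and deleting from it with deterministic routines that return the same exact-median trees. One short induction justifies the construction, and one charging argument covers both kinds of update. We obtain the stated bounds with binary forking, and the smaller depth $O(\log(n+B))$ on a CREW PRAM.
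\end{abstract}

\section{Introduction}

The \kdtree{}~\cite{bentley75} is a standard index for neighbor and range searches on low-dimensional points. Its balance comes from splitting at medians, which are hard to maintain as the points change. Yesantharao et al.~\cite{bdl} address this with the BDL-tree, a collection of static \kdtrees{} with doubling capacities. Insertions merge small trees into larger ones, and deletions dissolve trees that become less than half full. Their main theorem bounds the cost of $B$ updates to $n$ points by $O(B\log^2(n+B))$ amortized work and $O(\log(n+B)\log\log(n+B))$ depth.

The difficult part is the depth, and the argument in~\cite{bdl} leaves it open in two places. First, the construction follows the van Emde Boas (vEB) recursion, and the analysis counts the top half of the tree as a subproblem of size $O(\sqrt n)$. That half has few nodes, but it processes all $n$ points. Along a root-to-leaf path, $\Theta(\log n)$ median partitions of at least $\sqrt n$ points each run one after another, so the stated primitives give only $O(\log^2 n\log\log n)$ depth. Second, deletion from one tree is bounded by $O(\log B\log n)$ depth, which exceeds the target when, for example, $B=\sqrt n$.

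We prove the theorem for every fixed dimension, with the same medians, memory layout, and rebuilding rules. Only the two single-tree routines change. The proof rests on three observations.
\begin{itemize}
\item \emph{No median has to be selected.} A point belongs to the left child as soon as enough points of the parent are known to lie to its right. A coarse grid certifies this for most points and for a constant fraction of the levels at once. A constant number of repetitions places every point exactly.
\item \emph{A deletion batch need not be partitioned.} Each point can find its own leaf.
\item \emph{A slot only moves to larger trees.} If vacant slots take part in merges, then one charge per slot pays for all rebuilding.
\end{itemize}
The resulting depth is $O(\log(n+B))$ on a CREW PRAM and $O(\log(n+B)\log\log(n+B))$ with binary forking (Theorem~\ref{thm:main}).

Our proof dispenses with parallel selection, with the mutually recursive top and bottom constructions of~\cite{bdl}, and with separate amortizations for insertions and deletions. It takes more space than the original argument because it supplies the missing depth analysis. We know of no earlier complete proof. The constants depend on the dimension and are large, and we make no claim about practical speed.

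\section{Related Work}

The logarithmic method is due to Bentley and Saxe~\cite{bentley79,bs80}, and Overmars and van Leeuwen~\cite{ovl81} added deletions by rebuilding depleted components. Procopiuc et al.~\cite{bkd} applied the method to external-memory \kdtrees{}, and Agarwal et al.~\cite{co} gave a cache-oblivious version. The BDL-tree~\cite{bdl} is a parallel descendant of these structures. It also appears, with the same construction argument, in ParGeo~\cite{pargeo}. We take its update rules and its splicing of emptied subtrees from~\cite{bdl}. Our amortization refines the classical argument that deletions pay for dissolving a depleted component.

The closest precedent for our construction is the grid-based bulk loading of Agarwal et al.~\cite{aapv01} and Procopiuc et al.~\cite{bkd}, which builds many levels from a table of cell counts. We borrow that table. Their algorithms resolve successive medians by examining the points of a slab, whereas we postpone the doubtful points to a later round. Repeatedly setting aside elements whose side is already known is familiar from the selection algorithms of Floyd and Rivest~\cite{fr75} and of Munro and Paterson~\cite{mp80}.

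Agarwal et al.~\cite{mpc} use sampling to build \kdtrees{} in a constant number of rounds in the massively parallel model. In shared memory, Blelloch et al.~\cite{bgss18} and Men et al.~\cite{pkd} give randomized constructions with approximate medians and $O(\log^2 n)$ depth with high probability. Men et al.\ also quote $O(\log^2 n)$ for the usual level-by-level construction. These results do not give the depth needed here.

\section{Preliminaries}

\subsection{\kdtree{}}
Points lie in $\mathbb{R}^d$, where $d$ is a constant. This is implicit in~\cite{bdl}, since reading a batch already takes $dB$ work. Each axis orders the points by its coordinate, with ties broken lexicographically.

In the \kdtree{} on a set $P$ of $n$ points, each node $v$ represents a set $P_v$. The root is at level $0$ and represents $P$. A node with one point is a leaf. Any other node, at level $i$, uses axis $i \bmod d$: its left child receives the first $\lceil |P_v|/2\rceil$ points in that order, and its right child receives the rest. Thus the height is $\lceil\log_2 n\rceil$, and all sizes $|P_v|$ are known from $n$ alone. A node stores its size and bounding box. An internal node also stores its axis and its \emph{splitter}, the last point of its left child.

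The \emph{vEB layout} of a perfect tree with $l>1$ levels stores the top $l_t$ levels and then, from left to right, the bottom subtrees with $l_b=l-l_t$ levels, each laid out recursively. Our proof works for the choice of $l_t\approx l/2$ in~\cite{bdl} and for any other choice. A tree that is not perfect inherits the node order of the perfect tree of the same height.

\subsection{Batch-Dynamic Data Structures}
A batch is a nonempty set of points, either all inserted or all deleted. Inserted points are new, while deleted points may be absent. Repeated points can be told apart by identifiers. An amortized bound means that the total work of any sequence of batches, starting from the empty structure, is at most the sum of the bounds for those batches. Depth bounds hold for each batch individually.

\subsection{Logarithmic Method}
Fix a constant integer $X\ge1$. A BDL-tree consists of a buffer with fewer than $X$ points, an integer $F$, and a static tree $T_i$ for each bit $i$ that is set in $F$. The \emph{capacity} of $T_i$ is $2^iX$. We picture $T_i$ as owning that many \emph{slots}, each of which holds a point or is \emph{vacant}. Slots are only bookkeeping: a tree is always built on its points alone.

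\subsection{Computational Model}
\emph{Work} counts operations, and \emph{depth} is parallel time on a CREW PRAM~\cite{jaja}. In cost estimates, $\log x$ stands for $\log_2(x+2)$.

\subsubsection{Parallel Primitives}
We use two deterministic primitives on $m$ items.
\begin{itemize}
\item \textbf{Prefix sum} takes $O(m)$ work and $O(\log m)$ depth~\cite{jaja}. It also provides sums, minima, and filtering.
\item \textbf{Sorting} by comparisons takes $O(m\log m)$ work and $O(\log m)$ depth~\cite{cole88}.
\end{itemize}

\subsubsection{Binary Forking}
If a thread can fork only two children at a time, a parallel loop of length $m$ adds $O(\log m)$ depth, and deterministic sorting takes $O(m\log m)$ work and $O(\log m\log\log m)$ depth~\cite{spms}. Each phase to which we charge logarithmic depth below consists of a constant number of primitives, parallel loops of constant nesting, and binary recursions on trees. Hence our work bounds carry over to this model, and each depth bound $O(\log N)$ becomes $O(\log N\log\log N)$.

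\section{BDL-tree}
We first treat a single static tree and then the whole structure. As in~\cite{bdl}, the subscripts S and L distinguish the two kinds of algorithm.

\subsection{Single-Tree Parallel Algorithms}

\subsubsection{Parallel vEB Construction}
The main task is to find the level-$h$ node of every point, for a given $h$ with $2\le 2^h\le n$. All nodes at levels less than $h$ are then internal. Let $U$ be the set of points that are still unplaced, let $m=|U|$, and suppose that we know
\[ q_v=|U\cap P_v| \]
for all nodes $v$ at levels up to $h$. We know these numbers at the start, when $U=P$.

Put $g=8^h$. Along each axis, cut $U$ into $g$ consecutive \emph{slabs} of at most $\lceil m/g\rceil$ points each, allowing empty slabs. A \emph{box} is specified by an interval of slabs on each axis, possibly empty. We identify a box with the points of $U$ inside it.

Let $v$ have children $w$ and $w'$, in either order. To obtain the box $\trim(R,w)$, peel slabs off the box $R$ along the axis of $v$, from the high end if $w$ is the left child and from the low end otherwise. Stop as soon as at least $q_{w'}$ points have been removed or no slab is left. Define
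\[ R_{\mathrm{root}}=U,\qquad R_w=\trim(R_v,w). \]
For example, suppose that $R_v$ has five slabs of four points each and $q_w=q_{w'}=10$. Each child then loses three slabs and keeps eight points, and the middle slab is postponed.

\begin{lemma}\label{lem:trim}
Every node $v$ at level $i\le h$ satisfies $R_v\subseteq P_v$ and $|R_v|\ge q_v-im/g$.
\end{lemma}
\begin{proof}
Both claims hold at the root. Assume them for $v$, and let $w$ be its left child; the right child is symmetric. If $p\in R_w$, then at least $q_{w'}$ points were removed. They lie in $U\cap P_v$ and come after $p$. If $p$ were in $P_{w'}$, they would be too, and $U\cap P_{w'}$ would have more than $q_{w'}$ points. So $p\in P_w$.

Before the last slab, if any, was peeled, at most $q_{w'}-1$ points had been removed. So at most $q_{w'}+m/g$ are removed in all. Since $q_v=q_w+q_{w'}$, we get $|R_w|\ge q_w-(i+1)m/g$.
\end{proof}

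Thus the $2^h$ boxes at level $h$ place their points correctly, and the number of points of $U$ that they miss is at most
\begin{equation}\label{eq:shrink}
2^h\cdot hm/8^h\le m/2^h .
\end{equation}

\begin{algorithm}[t]
\caption{Parallel \kdtree{} Construction}\label{alg:build}
\textbf{Input}: Point set $P$ of a subtree and its first axis\\
\textbf{Output}: $P$ arranged in the order of the leaves
\begin{algorithmic}[1]
\Procedure{Build$_\text{S}$}{$P$}
\State If $|P|=1$, return.
\State Set $\ell=\lceil\log_2|P|\rceil$, $h=\lceil \ell/(12d)\rceil$, and $U=P$.
\While{$U\neq\emptyset$}
\State Form the slabs and count the points in every box.\label{ln:count}
\State Tabulate $\trim(R,w)$ for every box $R$ and every node $w$ at levels $1,\dots,h$.\label{ln:table}
\State Look up the boxes $R_v$, from the root to level $h$.\label{ln:look}
\State For each $v$ at level $h$, label the points of $R_v$ with $v$ and remove them from $U$. Update the counts $q$.\label{ln:label}
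\EndWhile
\State Sort $P$ by label and recurse on the groups in parallel.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:build} repeats this step until every point is placed, and then recurses. Its choice of $h$ satisfies $2\le 2^h\le|P|$. There are so few boxes that line~\ref{ln:table} can trim all of them in advance, after which each level costs only a table lookup.

\begin{theorem}\label{thm:build}
In fixed dimension, the exact-median \kdtree{} on $n$ points can be built in the vEB layout with $O(n\log n)$ work and $O(\log n)$ depth.
\end{theorem}
\begin{proof}
The labels are correct by Lemma~\ref{lem:trim}. The choice of $h$ gives
\[ n\le 2^{12dh}=g^{4d}\le 2^{\ell+12d}=O(n). \]
By~\eqref{eq:shrink}, the loop therefore ends within $12d+1$ rounds.

Each round takes $O(n\ell)$ work and $O(\ell)$ depth, as follows. On line~\ref{ln:count}, $d$ sorts form the slabs. We then sort the points by their vectors of slab numbers and count each of the $g^d$ grid cells by binary search. Each of the at most $g^{2d}$ boxes sums its cells, for $O(g^{3d})=O(n)$ work. On line~\ref{ln:table}, there are fewer than $g$ nodes. Each pair $(R,w)$ tests its at most $g+1$ stopping positions in parallel, using the box counts, and takes the first that qualifies. This is $O(g^{2d+2})=O(n)$ work. Line~\ref{ln:look} is a recursion of height $h$. On line~\ref{ln:label}, each point descends through the nested boxes in $O(h)$ steps, since at most one child's box contains it. We subtract $|R_v|$ from $q_v$ at level $h$ and sum these counts up the tree.

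The recursive calls have disjoint point sets and heights at most $\ell-h\le(1-\frac1{12d})\ell$. Summing a geometric series over the generations of calls gives $O(n\ell)$ work and $O(\ell)$ depth in total.

Given the leaf order, one bottom-up pass finds the first and last point of each node on every axis. These give the splitters and bounding boxes. Finally, each node computes its own vEB position in the perfect tree of height $\ell$. A node in the top part recurses there. A node in bottom subtree $a\ge0$ adds $2^{l_t}-1+a(2^{l_b}-1)$ to its position in that subtree. This takes $O(\ell)$ steps per node. There are fewer than $4n$ positions, and a prefix sum removes the unused ones.
\end{proof}

\subsubsection{Parallel Deletion}
Algorithm~\ref{alg:erase} first locates the deleted points and then repairs the tree in one pass. As in~\cite{bdl}, it removes emptied subtrees and splices out nodes that are left with one child. This only shortens paths, and every remaining point stays on the correct side of the remaining splitters. Later searches are therefore still correct.

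\begin{algorithm}[t]
\caption{Parallel \kdtree{} Deletion}\label{alg:erase}
\textbf{Input}: Point set $Q$
\begin{algorithmic}[1]
\Procedure{Erase$_\text{S}$}{$Q$}
\State Search for each point of $Q$ independently.
\State List the nodes on the successful search paths, remove duplicates by sorting, and mark these nodes.
\State Recurse from the root through the marked nodes, handling siblings in parallel. On the way back, remove each marked leaf and each node with no child left, and replace each node with one child by that child. Refresh sizes and bounding boxes, and clear the marks.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:erase}
In fixed dimension, deleting $B\le N$ points, of which $B'$ are present, from a tree originally built on at most $N$ points takes $O(B\log N+B'\log^2N)$ work and $O(\log N)$ depth.
\end{theorem}
\begin{proof}
Each search takes $O(\log N)$ steps. The successful paths contain $O(B'\log N)$ entries, which are sorted in $O(B'\log^2N)$ work and $O(\log N)$ depth. The final recursion has height $O(\log N)$ and does constant work per marked node.
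\end{proof}

\subsection{Batch-Dynamic Parallel Algorithms}

\subsubsection{Parallel Insertion}
Algorithm~\ref{alg:insert} is the binary-addition rule of~\cite{bdl}, expressed with slots. Line~\ref{ln:move} can always be carried out. If $b>0$, the highest changed bit $j$ goes from $0$ to $1$. The old trees have total capacity less than $2^jX$, so we can move all of them into $T_j$. The total capacity grows by exactly $bX$, so the fresh points fill the remaining slots. Any other way of merging old trees into larger ones would serve equally well.

\begin{algorithm}[t]
\caption{Parallel BDL-tree Batch Insertion}\label{alg:insert}
\textbf{Input}: Point set $Q$
\begin{algorithmic}[1]
\Procedure{Insert$_\text{L}$}{$Q$}
\State Pool $Q$ with the buffer, giving $bX+r$ points with $0\le r<X$. Keep $r$ in the buffer and call the rest \emph{fresh}.
\State Add $b$ to $F$. A tree is \emph{old} if its bit changes to $0$, and \emph{new} if its bit changes to $1$.
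\State Move all slots of each old tree, vacant or not, into a larger new tree. Complete the new trees with $bX$ newly created slots holding the fresh points.\label{ln:move}
\State Gather the points of the new trees and build them in parallel (Theorem~\ref{thm:build}).
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Parallel Deletion}
Algorithm~\ref{alg:delete} is the half-capacity rule of~\cite{bdl}. Line~\ref{ln:discard} is the only place where slots disappear. Both update algorithms gather the points of a tree by a recursive traversal that uses the stored sizes as offsets. This takes work linear in the capacity and depth proportional to the height.

\begin{algorithm}[t]
\caption{Parallel BDL-tree Batch Deletion}\label{alg:delete}
\textbf{Input}: Point set $Q$
\begin{algorithmic}[1]
\Procedure{Erase$_\text{L}$}{$Q$}
\State Erase $Q$ from the buffer and, with \eraseS{}, from all trees in parallel. The affected slots become vacant.
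\State Discard every tree that is more than half vacant, together with its slots, and clear its bit in $F$. Gather the surviving points of these trees into $S$.\label{ln:discard}
\State Call \insertL{}$(S)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a BDL-tree in fixed dimension that starts empty and is updated by Algorithms~\ref{alg:insert} and~\ref{alg:delete}. A batch of $B$ updates, applied when the structure holds $n$ points, takes $O(B\log^2(n+B))$ amortized work. Its depth is $O(\log(n+B))$ on a CREW PRAM and $O(\log(n+B)\log\log(n+B))$ with binary forking.
\end{theorem}
\begin{proof}
Between batches, there are at most as many vacant slots as points. Indeed, every tree that survives line~\ref{ln:discard} of Algorithm~\ref{alg:delete} is at least half full, and insertion neither creates a vacancy nor loses a point. So throughout a batch, points and vacancies together number at most $N=2(n+B)$. In particular, there are $O(\log N)$ trees, each of capacity at most $N$.

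We first bound the depth. A batch erases, gathers, and builds a constant number of times, each time on all relevant trees in parallel. Theorems~\ref{thm:build} and~\ref{thm:erase} give $O(\log N)$ depth, and hence $O(\log N\log\log N)$ with binary forking.

We now bound the work. A point lies in at most one tree, so by Theorem~\ref{thm:erase}, erasing from all trees costs $O(B\log^2N)$. This also covers reading the batch and maintaining $F$ and the buffer. What remains is gathering and building. Creating $T_i$ costs $O(i+1)$ per slot, and a slot only moves to larger trees. The slots of a tree of capacity $c$ have therefore cost $O(c\log^2c)$ over their whole history, including a last gathering if the tree is discarded. Every slot ends in a tree that is discarded or is present after the last batch. It suffices to pay $O(c\log^2c)$ for each such tree.

Give each update a coin worth $\log^2N$, using the $N$ of its own batch. An insertion's coin stays with its point until the point is deleted. A deletion's coin stays with the slot that it vacates, if any, until the slot is discarded. Thus there is exactly one coin per point and one per vacancy, and at most $N$ coins exist at any time during a batch.

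Take any $s$ coins that exist at the same time, and order them by age, breaking ties arbitrarily. At least $k$ coins existed when the $k$th oldest was issued, so it is worth at least $\log^2k$. Together, the $s$ coins are worth $\Omega(s\log^2s)$.

A discarded tree of capacity $c$ pays with the more than $c/2$ coins in its vacant slots. A tree present at the end pays with all $c$ of its coins. Each payment is $\Omega(c\log^2c)$, and no coin is spent twice. Hence the total work is at most a constant times the sum of $B\log^2(n+B)$ over all batches.
\end{proof}

\section{Conclusion}
We have proved the BDL-tree update bounds in fixed dimension from sorting and prefix sums. Trimming builds exact-median trees without a chain of median selections, independent searches keep deletion shallow, and one coin per update pays for all rebuilding. The static trees and their layout are unchanged, so the query algorithms of~\cite{bdl} apply as before.

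\end{document}
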